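\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hv}{v^{\rm heavy}}
\newcommand{\lt}{v^{\rm light}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}

\title{Optimal preparation of leverage score states and its application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amplitudes of the leverage score state of a matrix are the square roots of its normalized leverage scores. Shao's algorithm for leverage score sampling produces these amplitudes together with an entangled second register. We determine the cost of preparing the state without that register, including the leading constant. Suppose an $n\times d$ matrix of rank $r\le n/2$ is block-encoded with nonzero singular values at least $1/K$. For small $\eps$ and large $n$, the optimal number of queries for error $\eps$ is $(\beta+o(1))K\sqrt{n/r-1}/\eps$, where $\beta=0.2801\ldots$ is Bernstein's constant. For tall well-conditioned matrices, the state is therefore exponentially more expensive than a sample. As an application, we show that removing the garbage from a quantum sampler with $n$ outcomes takes $(\beta+o(1))\sqrt n/\eps$ queries.
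\end{abstract}

\section{Introduction}

Many randomized matrix algorithms shrink their input by keeping a few rows, drawn with probabilities proportional to their leverage scores \cite{Mahoney,Woodruff}. Let $A$ be an $n\times d$ matrix of rank $r$ with thin singular value decomposition $A=UDV^T$. The leverage score of row $i$ is $\LL_{R,i}=\|\bra{i}U\|^2$. To sample by these scores on a quantum computer, Shao \cite{Shao} considered the state
\begin{equation}\label{eq:state}
\ket{\LL_R}=\frac1{\sqrt r}\sum_{i=1}^n\sqrt{\LL_{R,i}}\,\ket i .
\end{equation}
The main theorem of \cite{Shao} is stated for this state. It uses $\widetilde O(K\sqrt{\min(n,d)/r})$ queries to a block-encoding of $A$. Here $K$ bounds $\alpha/\sigma_r$, the normalization of the block-encoding divided by the least nonzero singular value. The circuit, however, prepares
\begin{equation}\label{eq:garbage}
\frac1{\sqrt r}\sum_{i=1}^n\ket i\otimes VU^T\ket i .
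\end{equation}
The two states are deliberately identified in \cite{Shao}, because measuring the first register gives the same distribution.

They behave differently under interference. For example, a swap test on the states \eqref{eq:state} of two matrices estimates the Hellinger affinity of their leverage score distributions. With \eqref{eq:garbage}, the second register spoils this test. In this paper we ask how many queries are needed to prepare \eqref{eq:state} itself.

\subsection{Main result}

A query is one use of the block-encoding or its inverse, possibly controlled. We count queries in the worst case.

\begin{prob}\label{prob}
The parameters $n,d,r,K,\eps$ are known. We are given an exact block-encoding, with normalization $\alpha$, of a real $n\times d$ matrix $A$ of rank $r$ with $\alpha/\sigma_r\le K$. Output a state $\rho$ with $\bra{\LL_R}\rho\ket{\LL_R}\ge 1-\eps^2$. The other registers may be left in any state.
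\end{prob}

We call $\eps$ the error. Let $E_L$ be the least uniform error with which a polynomial of degree at most $L$ approximates $|x|$ on $[-1,1]$. Bernstein \cite{Bernstein} proved that the limit
\begin{equation}\label{eq:beta}
\beta=\lim_{L\to\infty}L\,E_L
\end{equation}
exists and is positive. Its value is $0.28016949\ldots$ \cite{VC}.

\begin{thm}[Summary of Theorems \ref{thm:upper} and \ref{thm:lower} and Proposition \ref{prop:trace}]\label{thm:main}
Let $n\ge 2r$, $d\ge r$ and $K\ge1$. There is an absolute constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$, the query complexity of Problem \ref{prob} is $\Theta(K\sqrt{n/r}/\eps)$. The same holds if the error is measured in trace distance. Moreover, as $\eps\to0$ and $n\to\infty$, the query complexity of Problem \ref{prob} is
\begin{equation}\label{eq:main}
(\beta+o(1))\,\frac K\eps\sqrt{\frac{n-r}{r}} .
\end{equation}
The $o(1)$ term is uniform in $d,r,K$, and no relation between $\eps$ and $n$ is needed.
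\end{thm}

The number of columns does not appear in \eqref{eq:main}. Take a tall matrix with $d=r$ and $K=O(1)$. The state \eqref{eq:garbage} then costs polylogarithmically many queries, while \eqref{eq:state} costs $\Theta(\sqrt{n/d}/\eps)$. So the bound of \cite{Shao} cannot be read literally as a bound for \eqref{eq:state}. This does not affect the sampling and regression algorithms of \cite{Shao}, which need only \eqref{eq:garbage}. Table \ref{table} compares the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & {\bf Upper bound} & {\bf Lower bound}\\ \hline
\cite{Shao} & $\widetilde O(K\sqrt{\min(n,d)/r})$, for \eqref{eq:garbage} only & $\Omega(K+\sqrt{\min(n,d)/r})$\\ \hline
This paper & $(\beta+o(1))K\sqrt{n/r-1}/\eps$ & $(\beta-o(1))K\sqrt{n/r-1}/\eps$\\ \hline
\end{tabular}
\caption{Query bounds for preparing the leverage score state \eqref{eq:state}.}
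\label{table}
\end{table}

The cost comes from the smallest scores. If a row has a single small entry $x$, then its amplitude in \eqref{eq:state} is essentially proportional to $|x|$, whereas a query algorithm produces polynomials in $x$. Our lower bound shows that the resulting error is incurred on $n-r$ rows simultaneously. Our algorithm erases the second register on the rows with large scores. On the other rows it builds the amplitudes from the best polynomial approximation of $|x|$.

As an application, we consider an arbitrary distribution $p$ on $[n]$. Its \emph{q-sample} is the state $\sum_i\sqrt{p_i}\ket i$ \cite{AT}. A \emph{purified sampler} for $p$ is a unitary that maps $\ket0$ to $\sum_i\sqrt{p_i}\ket i\ket{g_i}$, for unknown unit vectors $\ket{g_i}$.

\begin{thm}[Summary of Propositions \ref{prop:qupper} and \ref{prop:qlower}]\label{thm:app}
Let $n\ge2$, and let $\eps$ be at most a small absolute constant.
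\begin{enumerate}
\item Preparing the q-sample with error $\eps$ takes $\Theta(\sqrt n/\eps)$ queries to a purified sampler. As $\eps\to0$ and $n\to\infty$, it takes $(\beta+o(1))\sqrt n/\eps$ queries. The lower bounds hold even if every $\ket{g_i}$ is $\pm\ket0$.
\item Let $p$ be the distribution of $f(x)$, where $f:[M]\to[n]$ and $x$ is uniform. Preparing the q-sample with error $\eps$ takes $\Omega(\min\{\sqrt M,\sqrt n/\eps\})$ quantum queries to $f$. This is tight if $M\ge n/\eps^2$, and tight up to a factor $O(\log(1/\eps))$ for all $M$.
\end{enumerate}
\end{thm}

\subsection{Related works}

The closest earlier problem is index erasure, which is part 2 of Theorem \ref{thm:app} restricted to injective $f$. Shi \cite{Shi} solved it with $O(\sqrt M)$ queries by running Grover's search backwards, and we use this idea for the large scores. Ambainis, Magnin, Roetteler and Roland \cite{AMRR} proved a matching lower bound when the workspace must be reset. Lindzey and Rosmanis \cite{LR} removed that requirement when the range is much larger than the domain. Those results concern constant error. Our hard functions are not injective, so we do not recover them; our bound instead covers small ranges and the dependence on $\eps$.

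Belovs \cite{Belovs} separated purified samplers from q-samples through the collision problem, which gives $\Omega(n^{1/3})$. One can also argue through property estimation, since q-samples reveal $\sum_i\sqrt{p_i/n}$. For properties of this kind, dual polynomials \cite{BKT} and sample-to-query lifting (see \cite{TWZ,CGLWW}) give lower bounds that fall short of $\sqrt n$ by logarithmic factors. That route does not give the factor $1/\eps$, because estimating an overlap to precision $\eps$ already uses about $1/\eps$ preparations. Apers and Gribling \cite{AG} approximate leverage scores from queries that return whole rows. Our lower bound for Problem \ref{prob} does not apply to that model.

Polynomials were applied to unknown amplitudes by Guo, Mitarai and Fujii \cite{GMF}, starting from the uniform superposition, and by Rattew and Rebentrost \cite{RR}, starting from the given state. Gily\'en and Li \cite{GL} treated the numbers $\sqrt{p_i}$ as singular values. Our algorithm uses all three ideas. The additional work is to combine them without losing a constant factor.

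In statistics, best approximations of $|x|$ and product priors built from their dual measures were used by Lepski, Nemirovski and Spokoiny \cite{LNS}. Cai and Low \cite{CL} found Bernstein's constant in the minimax risk of estimating the $\ell_1$-norm of a Gaussian mean. Our hard distribution is modelled on these priors. We analyse it with the polynomial method \cite{BBCMW} and an adversary-type estimate \cite{Ambainis}.

\subsection{Outline of this paper}

Section \ref{sec:prelim} collects the tools. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:app} adapts it to q-samples. All lower bounds are proved in Section \ref{sec:lower}.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. We assume $n\ge2r$ throughout and put
\[
m=n-r,\qquad \Lambda=\frac1\eps\sqrt{\frac mr},\qquad a_i=\sqrt{\LL_{R,i}} .
\]
Thus $r\le m$, $n\le2m$ and $\Lambda\ge1/\eps$. Leverage scores are invariant under scaling, so we take $\alpha=1$. The nonzero singular values of $A$ then lie in $[1/K,1]$.

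\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from quantum computing}

We say that a circuit \emph{encodes} a matrix $B$ if $B$ is the block obtained by starting the input ancillas in $\ket0$ and projecting the output ancillas onto $\ket0$. The matrix may be complex, and it may be a column, a row or a scalar. The inverse circuit encodes $B^\dagger$. A product or a convex combination of two encoded matrices can be encoded with one, possibly controlled, use of each circuit \cite{GSLW}.

\begin{lem}[{Singular value transformation \cite[Corollary 18]{GSLW}}]\label{lem:qsvt}
Suppose a circuit encodes $B$, with singular value decomposition $B=\sum_j\sigma_ju_jv_j^\dagger$. Let $P$ be a real polynomial of degree $k$ with $|P|\le1$ on $[-1,1]$. With $k$ uses of the circuit or its inverse, we can encode $\sum_jP(\sigma_j)u_jv_j^\dagger$ if $P$ is odd, and $P(\sqrt{B^\dagger B})$ if $P$ is even.
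\end{lem}

In particular, an odd $P$ turns a column $g$ into $P(\|g\|)g/\|g\|$, read as $0$ if $g=0$. An even $P$ turns $g$ into the scalar $P(\|g\|)$. We will apply this to the columns $B^\dagger\ket i$, controlled on a register that holds $i$. Only the gates between the queries depend on $i$, so the control costs no extra queries.

\begin{lem}[{Sign approximation \cite[Lemma 25]{GSLW}}]\label{lem:sign}
For $\tau\in(0,1]$ and $\delta\in(0,1/2)$, there is an odd real polynomial $S_\tau$ of degree $O(\tau^{-1}\log(1/\delta))$ with $|S_\tau|\le1$ on $[-2,2]$ and $S_\tau\ge1-\delta$ on $[\tau,2]$.
\end{lem}

For $\tau\le1/3$ we define the cutoff
\[
C_\tau(x)=\left(\frac{S_\tau(2\tau+x)+S_\tau(2\tau-x)}2\right)^2 .
\]
It is even and takes values in $[0,1]$ on $[-1,1]$. It is at least $1-2\delta$ on $[0,\tau]$ and at most $\delta$ on $[3\tau,1]$. Treating $x\le\tau$ and $x\ge\tau$ separately gives
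\begin{equation}\label{eq:cut}
|(1-C_\tau(x))(S_\tau(x)-1)|\le4\delta\qquad(0\le x\le1).
\end{equation}

Let $T_k$ denote the Chebyshev polynomial of degree $k$. The next lemma is the fixed-point search of Yoder, Low and Chuang \cite{YLC}, with its phases applied to a block-encoding as in \cite[Theorem 17]{GSLW}.

\begin{lem}[Fixed-point amplification]\label{lem:ylc}
For odd $k$ and $y>0$, there is an odd complex polynomial $Y$ with
\[
|Y(x)|^2=1-\frac{T_k\big(\sqrt{1-x^2}\,\cosh y\big)^2}{\cosh^2(ky)}\qquad(0\le x\le1)
\]
such that $k$ queries to an encoding of $\sum_j\sigma_ju_jv_j^\dagger$ encode $\sum_jY(\sigma_j)u_jv_j^\dagger$.
\end{lem}

\subsection{Leverage scores}

The scores of a complex matrix are defined in the same way as those of a real one. They are the diagonal entries of the orthogonal projector onto the column space. Hence $a_i\le1$ and $\sum_i(1-a_i^2)=m$, so
\begin{equation}\label{eq:count}
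\#\{i:a_i\le t\}\le\frac m{1-t^2}\qquad(0\le t<1).
\end{equation}
Because only the column space matters, we can reduce $K$ with almost no loss.

\begin{lem}\label{lem:reduce}
Let $s\ge1$ and $K>2s$. There are $k_0$ and $1\le K'\le2s$, with $k_0K'\le(1+2/s^2)K$, for which the following holds. With $k_0$ queries we can encode a complex matrix that has the same rank and row leverage scores as $A$, and whose nonzero singular values lie in $[1/K',1]$.
\end{lem}

\begin{proof}
Choose an odd $k_0\in[K/s,K/s+2]$, so that $u=k_0/K\in[1/s,2/s]$. Apply Lemma \ref{lem:ylc} with $k=k_0$ and $y=1/K$. If $x\ge1/K\ge\tanh y$, then $\sqrt{1-x^2}\cosh y\le1$, and so $|Y(x)|\ge\tanh u$. The column space is therefore unchanged, and we can take $K'=\coth u$. Both bounds follow from $u\coth u\le1+u^2/3$.
\end{proof}

\subsection{Approximation of the absolute value}

Let $B_L$ be the best approximation of $|x|$ on $[-1,1]$ of degree at most $L$. It is even, and $|B_L|\le1+E_L\le2$ on $[-1,1]$.

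We use two forms of Jackson's theorem \cite{DL}. A $K$-Lipschitz function on $[-1,1]$ is uniformly within $O(K/k)$ of a polynomial of degree $k$. A fixed periodic $C^2$ function is uniformly within $O(k^{-2})$ of a trigonometric polynomial with the same period and frequencies at most $k$.

The lower bounds need a dual form of \eqref{eq:beta} in which the dual measure has a finite second moment.

\begin{lem}\label{lem:dual}
For every $b<\beta$ there are real random variables $X,\chi$ with $|\chi|\le1$ and $\E X^2<\infty$ such that
\[
\E[\chi e^{{\rm i}\xi X}]=0\quad\text{for all }\xi\in[-1,1],\qquad\text{and}\qquad \E[\chi|X|]>b .
\]
\end{lem}

\begin{proof}
Let $L>4$ be even. Let $\mathcal T_L$ be the space of real $\pi$-periodic trigonometric polynomials with frequencies at most $L$. Its even elements are exactly the even polynomials in $\sin t$ of degree at most $L$. By symmetrization, the uniform distance from $|\sin t|$ to $\mathcal T_L$ is therefore $E_L$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $\mathbb R/\pi\mathbb Z$ of total variation $1$ that annihilates $\mathcal T_L$ and satisfies $\int|\sin t|\,d\nu=E_L$.

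Put $\kappa(t)=(\sin t/t)^4$. Define a signed measure $\omega$ on $\mathbb R$ by
\[
\int f\,d\omega=\int f^\circ\,d\nu,\qquad f^\circ(t)=\sum_{j\in\mathbb Z}\kappa(t+\pi j)f(t+\pi j).
\]
The identity $\sum_j\sin^2t/(t+\pi j)^2=1$ gives $1^\circ\le1$ and $(t^2)^\circ=\sin^2t$. Hence $|\omega|(\mathbb R)\le1$ and $\int t^2\,d|\omega|\le1$.

The Fourier transform $\hat\kappa(\xi)=\int\kappa(t)e^{-{\rm i}\xi t}dt$ vanishes outside $[-4,4]$. Let $f(t)=e^{{\rm i}\xi t}$ with $|\xi|\le L-4$. Then $f^\circ$ is continuous, and its Fourier coefficient at frequency $2j$ is $\hat\kappa(2j-\xi)/\pi$. This is zero for $|2j|>L$. So the real and imaginary parts of $f^\circ$ lie in $\mathcal T_L$, and $\int f\,d\omega=0$.

Now let $f(t)=|t|$. For $|t|<\pi$,
\[
f^\circ(t)-|\sin t|=|t|\left[\Big(\frac{\sin t}t\Big)^4-\frac{\sin t}t\right]+\sin^4t\sum_{j\ne0}|t+\pi j|^{-3}.
\]
The bracket is $t^2$ times a smooth function, and the last term is smooth. Thus the left side is a $\pi$-periodic $C^2$ function that does not depend on $L$. Jackson's theorem gives $\int|t|\,d\omega=E_L+O(L^{-2})$.

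Draw $t$ according to $|\omega|$ and let $\chi=\frac{d\omega}{d|\omega|}(t)$. With the remaining probability $1-|\omega|(\mathbb R)$, set $t=\chi=0$. Put $X=(L-4)t$. Then $X$ has the required second moment and Fourier properties. Also $\E[\chi|X|]=(L-4)(E_L+O(L^{-2}))$, which exceeds $b$ for large $L$.
\end{proof}

\section{Optimal preparation of the leverage score state}\label{sec:alg}

To reach the constant $\beta$, each query must add about $a_i/K$ to an amplitude. Encoding $UV^T$ first and then amplifying is too slow for this. We instead amplify the row of $A$ itself, and correct for the singular values once at the end. In this section $A=UDV^\dagger$ may be complex.

\begin{lem}\label{lem:rate}
Let $k$ be odd and $\eta\in(0,1)$. With $k+O(K^2/\eta)$ queries, controlled on $i$, we can encode a column whose norm $z_i$ satisfies
\[
(1-\eta-k^2a_i^2)\,a_i\le\frac Kk z_i\le(1+\eta)\,a_i .
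\]
\end{lem}

\begin{proof}
Let $g=A^\dagger\ket i$ and write $\|g\|=\sin t$ with $0\le t\le\pi/2$. Since $\|g\|\le a_i$, we have $t\le\pi a_i/2$. Lemma \ref{lem:qsvt} with $P=T_k$ encodes $\pm(\sin kt/\sin t)\,g$, and
\[
1-k^2a_i^2\le1-\frac{k^2t^2}6\le\frac{|\sin kt|}{k\sin t}\le1 .
\]
If $g=0$, then $a_i=0$ and the encoded column is zero.

The function $\min\{1,1/(K|x|)\}$ is even and $K$-Lipschitz. By Jackson's theorem, followed by symmetrization and rescaling, it is within $\eta/K$ of an even polynomial $J$ of degree $O(K^2/\eta)$ with $|J|\le1$ on $[-1,1]$. Thus $|KxJ(x)-1|\le\eta$ on $[1/K,1]$. It follows that
\[
J(\sqrt{A^\dagger A})\,g=VJ(D)DU^\dagger\ket i
\]
has norm between $(1-\eta)a_i/K$ and $(1+\eta)a_i/K$. Multiplying the encoded column by $J(\sqrt{A^\dagger A})$ proves the lemma.
\end{proof}

Fix a constant $b>\beta$. In the rest of this section, the terms $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ and depend on no other parameter except $b$. Put
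\[
s=\lceil\log^3(1/\eps)\rceil,\qquad\delta=\eps^2 .
\]
By Lemma \ref{lem:reduce}, we may assume $K\le2s$ at the price of a factor $1+o(1)$ in the final bound. We then set
\begin{equation}\label{eq:params}
\tau=\frac s\Lambda,\qquad L=2s^3,\qquad k=\text{the least odd integer}\ge\frac{bK\Lambda}L,\qquad\gamma=\frac{2K}k\sqrt{\frac nr}.
\end{equation}
These choices give $\tau=o(1)$, $k=O(\Lambda/s^2)$ and $\gamma=O(s^3\eps)$.

Let $W=US_{1/K}(D)V^\dagger$, which can be encoded with $O(K\log(1/\eps))$ queries. Put $w_i=\|W^\dagger\ket i\|$ and $C_i=C_\tau(w_i)$. Note that $(1-\delta)a_i\le w_i\le a_i$. Let $z_i$ be as in Lemma \ref{lem:rate} with $\eta=s^{-2}$.

\begin{lem}\label{lem:vectors}
We can encode vectors $\hv,\lt\in\mathbb C^n$ with
\[
\sqrt r\,\hv_i=(1-C_i)a_i+O(\delta a_i),\qquad \lt_i=\frac{C_i\,B_L(z_i)}{2\sqrt n}.
\]
The first takes $o(K\Lambda)$ queries, and the second at most $(b+o(1))K\Lambda$ queries.
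\end{lem}

\begin{proof}
One use of $W^\dagger$ encodes the column $n^{-1/2}\sum_i\ket i\otimes W^\dagger\ket i$. Its norm lies between $(1-\delta)\sqrt{r/n}$ and $\sqrt{r/n}$. The polynomial of Lemma \ref{lem:sign} with threshold $\frac12\sqrt{r/n}$ turns it into
\begin{equation}\label{eq:start}
\frac{1+O(\delta)}{\sqrt r}\sum_i\ket i\otimes W^\dagger\ket i .
\end{equation}
This step is the construction of \cite{Shao}.

Controlled on $i$, apply the odd polynomial $(1-C_\tau)S_\tau$ to the column $W^\dagger\ket i$, and invert the resulting circuit. This encodes the row $(1-C_i)S_\tau(w_i)\bra iW/w_i$. We apply it to the second register of \eqref{eq:start} and call the result $\hv$. Then
\[
\sqrt r\,\hv_i=(1+O(\delta))(1-C_i)S_\tau(w_i)\,w_i ,
\]
which has the stated form by \eqref{eq:cut}. The number of queries is
\[
O\Big(K\log^2(1/\eps)\big(\sqrt{n/r}+1/\tau\big)\Big)=O\big(K\Lambda\log^2(1/\eps)(\eps+1/s)\big)=o(K\Lambda).
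\]

For $\lt$, start from the uniform superposition over $[n]$. Controlled on $i$, multiply by the scalars $C_\tau(w_i)$ and $B_L(z_i)/2$, using the even case of Lemma \ref{lem:qsvt}. The first scalar takes $o(K\Lambda)$ queries, as above. The second takes at most $L(k+O(s^4))\le bK\Lambda+O(s^7)$ queries, and $s^7=o(\Lambda)$.
\end{proof}

The vector $\hv+\gamma\lt$ will be close to the target. Postselecting it can fail with probability much larger than $\eps^2$, and a second attempt would double the cost. After a failure we therefore output a cheaper and less accurate state.

\begin{algorithm}[h]
\caption{A quantum algorithm for preparing $\ket{\LL_R}$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A block-encoding of $A$, the parameters of Problem \ref{prob}, and a constant $b>\beta$.
\ENSURE The state $\ket{\LL_R}$ with error at most $\eps$.
\STATE If $K>2s$, replace $A$ and $K$ as in Lemma \ref{lem:reduce}. Set the parameters \eqref{eq:params}.
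\STATE Run a circuit that encodes the column $(\hv+\gamma\lt)/(1+\gamma)$, and measure its ancillas.
\STATE If they are all zero, output the index register.
\STATE Otherwise, run the circuit for $\hv$ on fresh registers and output its index register, without postselection.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Fix $b>\beta$. For all $\eps$ below a threshold that depends only on $b$, Algorithm \ref{alg} solves Problem \ref{prob} with at most $(b+o(1))K\Lambda$ queries.
\end{thm}

\begin{proof}
The query count follows from Lemmas \ref{lem:reduce} and \ref{lem:vectors}. To bound the error, put $v=\hv+\gamma\lt$ and $\phi=\ket{\LL_R}$. Lemma \ref{lem:vectors} gives
\begin{equation}\label{eq:err}
\sqrt r\,(v_i-\phi_i)=C_i\Big(\frac KkB_L(z_i)-a_i\Big)+O(\delta a_i).
\end{equation}
Since $|B_L(z_i)-z_i|\le E_L$ and $K/k\le L/(b\Lambda)$,
\begin{equation}\label{eq:err2}
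\Big|\frac KkB_L(z_i)-a_i\Big|\le\frac{LE_L}{b\Lambda}+\Big|\frac Kkz_i-a_i\Big| .
\end{equation}

Suppose first that $a_i>4\tau$. Then $w_i\ge3\tau$, so $C_i\le\delta$. The right side of \eqref{eq:err2} is $O(a_i)$, because $0\le Kz_i/k\le2a_i$ and $1/\Lambda\le a_i$. So \eqref{eq:err} is $O(\delta a_i)$.

Suppose next that $a_i\le4\tau$. By Lemma \ref{lem:rate},
\[
\Big|\frac Kkz_i-a_i\Big|\le\frac{4\tau}{s^2}+64k^2\tau^3=O\Big(\frac1{s\Lambda}\Big).
\]
As $L\to\infty$, the right side of \eqref{eq:err2} is $(\beta/b+o(1))/\Lambda$. By \eqref{eq:count}, there are at most $(1+o(1))m$ such rows. Combining the two cases,
\[
\|v-\phi\|\le\Big(\frac\beta b+o(1)\Big)\frac1\Lambda\sqrt{\frac mr}+O(\delta)=\Big(\frac\beta b+o(1)\Big)\eps .
\]

Step 3 contributes $vv^\dagger/(1+\gamma)^2$ to the output state $\rho$. Its weight orthogonal to $\phi$ is at most $\|v-\phi\|^2$. Step 4 is reached with probability $1-\|v\|^2/(1+\gamma)^2=O(s^3\eps)$. The weight of its output on $\phi$ is at least $|\langle\phi,\hv\rangle|^2$, and
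\[
|\langle\phi,\hv\rangle|\ge1-\frac1r\sum_iC_ia_i^2-O(\delta)\ge1-\frac{16\tau^2n}r-O(\delta)=1-O(s^2\eps^2).
\]
Therefore
\[
1-\bra\phi\rho\ket\phi\le\|v-\phi\|^2+O(s^5\eps^3)\le\big(\beta^2/b^2+o(1)\big)\eps^2 ,
\]
which is at most $\eps^2$ for small $\eps$.
\end{proof}

If the workspace has to be reset, we can replace the measurement by one round of Grover's $\pi/3$ search \cite{Grover}. It uses the circuit of step 2 or its inverse three times, and it cubes the failure probability to $O(s^9\eps^3)=o(\eps^2)$. This gives a unitary circuit that prepares $\ket0\ket{\LL_R}$ with error $\eps$ using $(3\beta+o(1))K\Lambda$ queries.

\section{An application to q-samples}\label{sec:app}

The algorithm does not need the vectors in the second register to come from a matrix. We use this to prove the upper bounds of Theorem \ref{thm:app}. A query to $f:[M]\to[n]$ is the map $\ket{x,y}\mapsto\ket{x,y+f(x)\bmod n}$ or its inverse.

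\begin{prop}\label{prop:qupper}
As $\eps\to0$, the q-sample of a distribution on $n\ge2$ outcomes can be prepared with error $\eps$ using at most $(\beta+o(1))\sqrt{n-1}/\eps$ queries to a purified sampler. For a function $f:[M]\to[n]$ the same bound holds, and so does the bound $O(\sqrt M\log(1/\eps))$.
\end{prop}

\begin{proof}
Given $i$, run the sampler, subtract $i$ from its first register, and treat that register as an ancilla. This encodes the column $\sqrt{p_i}\ket{g_i}$ with one query.

Now follow Section \ref{sec:alg} with $r=K=1$ and $a_i=w_i=\sqrt{p_i}$. Use this column in place of both $A^\dagger\ket i$ and $W^\dagger\ket i$. Lemma \ref{lem:rate} holds with the factor $J$ omitted, and one query prepares \eqref{eq:start} exactly. The bound \eqref{eq:count} holds because $\sum_i(1-p_i)=n-1$. The rest of the proofs of Lemma \ref{lem:vectors} and Theorem \ref{thm:upper} is unchanged.

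One query to $f$ prepares $M^{-1/2}\sum_x\ket{f(x)}\ket x$, so it gives a purified sampler. In this case every nonzero $\sqrt{p_i}$ is at least $\tau=M^{-1/2}$. Erasing the second register with the polynomial $S_\tau$ alone, with $\delta=\eps^2/2$, encodes $\sum_iS_\tau(\sqrt{p_i})\sqrt{p_i}\ket i$. Its overlap with the q-sample is at least $1-\eps^2/2$, which gives the last bound.
\end{proof}

\section{Lower bounds analysis}\label{sec:lower}

We first construct a random family of inputs. A short argument about the output density matrix then gives the optimal order of growth. A second argument, about the full final state, gains the remaining factor of two. By deferring measurements, we may assume that all algorithms are unitary.

\subsection{The hard matrices}

Split $[m]$ into groups $I_1,\dots,I_r$ of size at most $2m/r$. Consider the space with orthonormal basis $\ket1,\dots,\ket n,\ket{\bar1},\dots,\ket{\bar d}$. Let $G_{j,c}(t)$ be the rotation
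\[
\ket{\bar c}\mapsto\cos t\,\ket{\bar c}+\sin t\,\ket j,\qquad\ket j\mapsto\cos t\,\ket j-\sin t\,\ket{\bar c},
\]
which fixes the other basis vectors. For $\theta\in\mathbb R^m$, define a unitary $U_\theta$ as follows. For each $c\in[r]$, apply $G_{i,c}(\theta_i)$ for $i\in I_c$ in increasing order, and then apply $G_{m+c,c}(\arcsin(1/K))$.

Let $A_\theta$ be the $n\times d$ matrix with entries $\bra jU_\theta\ket{\bar c}$. Store $\ket j$ as $\ket0\ket j$ and $\ket{\bar c}$ as $\ket1\ket c$, and let $U_\theta$ fix any unused basis states. Then $U_\theta$, preceded by a flip of the first qubit, is an exact block-encoding of $A_\theta$ with $\alpha=1$.

Columns $c>r$ of $A_\theta$ are zero. For $c\le r$, put $\pi_c=\prod_{j\in I_c}\cos\theta_j$. Column $c$ is supported on $I_c\cup\{m+c\}$, with entries
\[
(A_\theta)_{i,c}=\sin\theta_i\prod_{j\in I_c,\,j<i}\cos\theta_j\quad(i\in I_c),\qquad(A_\theta)_{m+c,c}=\frac{\pi_c}K .
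\]
By unitarity, its norm $\lambda_c$ satisfies $\lambda_c^2=1-(1-K^{-2})\pi_c^2\in[K^{-2},1]$. The supports are disjoint, so the $\lambda_c$ are the nonzero singular values. Hence $A_\theta$ is a valid input to Problem \ref{prob} for \emph{every} $\theta$.

Let $\phi=\phi(\theta)$ be its leverage score state. For $j\in I_c\cup\{m+c\}$ we have $\phi_j=|(A_\theta)_{j,c}|/(\lambda_c\sqrt r)$. We write this as
\[
\phi_i=\frac{K|\theta_i|}{\sqrt r}\,h_i\quad(i\in I_c),\qquad\phi_{m+c}=\frac{h_{m+c}}{\sqrt r},
\]
where
\[
h_i=\frac1{K\lambda_c}\Big|\frac{\sin\theta_i}{\theta_i}\Big|\prod_{j\in I_c,\,j<i}|\cos\theta_j|,\qquad h_{m+c}=\frac{|\pi_c|}{K\lambda_c}.
\]
Let $t_c=\sum_{j\in I_c}\theta_j^2$. In each of these expressions the trigonometric factors have product between $1-t_c/2$ and $1$. Also $1\le K^2\lambda_c^2\le1+K^2(1-\pi_c^2)\le1+K^2t_c$, so $1/(K\lambda_c)\ge1-K^2t_c/2$. Hence
\begin{equation}\label{eq:h}
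0\le h_j\le1,\qquad1-h_j\le K^2t_c\qquad(j\in I_c\cup\{m+c\}).
\end{equation}

We now choose $\theta$ at random. Fix $0<b<\beta$, take $(X,\chi)$ from Lemma \ref{lem:dual}, and put $\mu=\E X^2$. This number depends only on $b$. Let $(X_i,\chi_i)$, $i\in[m]$, be independent copies of $(X,\chi)$, and set
\[
N=bK\Lambda,\qquad\theta_i=X_i/N .
\]
Then $\E t_c\le2m\mu/(rN^2)$. Substituting the value of $N$ gives
\begin{equation}\label{eq:phi}
\phi_i=\frac{\eps}{b\sqrt m}\,|X_i|\,h_i\quad(i\in[m]),\qquad\E[1-h_j]\le\frac{2\mu\eps^2}{b^2}\quad(j\in[n]).
\end{equation}

The entries of $U_\theta$ and $U_\theta^\dagger$ are trigonometric polynomials of degree at most one in each $\theta_i$. So after $q$ queries, every amplitude has degree at most $q$ in each $\theta_i$. By Lemma \ref{lem:dual},
\begin{equation}\label{eq:kill}
\E[\chi_i\,g(\theta_i)]=0\quad\text{for every trigonometric polynomial $g$ of degree at most $N$.}
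\end{equation}
The target amplitudes, in contrast, are correlated with the $\chi_i$.

\begin{lem}\label{lem:corr}
There is $\zeta>0$, depending only on $b$, with the following property. Let $\eps\le\zeta$. Let $Z_1,\dots,Z_m$ be any complex random variables with $|Z_i|\le1$ and $\frac1m\sum_i\E[1-\re Z_i]\le\zeta$. Then
\[
\re\sum_{i=1}^m\E[\chi_i\phi_iZ_i]>\eps\sqrt m .
\]
\end{lem}

\begin{proof}
Put $Y_i=1-h_i\re Z_i$. Then $0\le Y_i\le2$ and $Y_i\le(1-h_i)+(1-\re Z_i)$. By \eqref{eq:phi}, $\frac1m\sum_i\E Y_i^2\le2\zeta+4\mu\zeta^2/b^2$. Using \eqref{eq:phi} again and the Cauchy--Schwarz inequality,
\[
\frac b{\eps\sqrt m}\re\sum_i\E[\chi_i\phi_iZ_i]=\frac1m\sum_i\E\big[\chi_i|X_i|(1-Y_i)\big]\ge\E[\chi|X|]-\sqrt{\mu\,(2\zeta+4\mu\zeta^2/b^2)} .
\]
Since $\E[\chi|X|]>b$, the right side exceeds $b$ for small $\zeta$.
\end{proof}

\subsection{The order of growth}

\begin{prop}\label{prop:trace}
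Fix $0<b<\beta$, and let $\eps$ be below a threshold that depends only on $b$. Suppose that, for every $\theta$, the output of an algorithm is within trace distance $\eps$ of $\phi(\theta)$. Then the algorithm makes more than $bK\Lambda/2$ queries.
\end{prop}

\begin{proof}
Suppose it makes at most $N/2$ queries. The entries of its output $\rho=\rho(\theta)$ then have degree at most $N$ in each $\theta_i$. Let $\ket u=r^{-1/2}\sum_{c\in[r]}\ket{m+c}$. Conditioning on the other coordinates and using \eqref{eq:kill}, we get $\E[\chi_i\bra i\rho\ket u]=0$.

Put $Z=\langle\phi,u\rangle=\frac1r\sum_ch_{m+c}$. The operator norm of a difference of density matrices is at most their trace distance. Hence
\[
\Big|\sum_{i=1}^m\E[\chi_i\phi_iZ]\Big|=\Big|\E\sum_{i=1}^m\chi_i\bra i(\phi\phi^\dagger-\rho)\ket u\Big|\le\sqrt m\;\E\|\phi\phi^\dagger-\rho\|\le\eps\sqrt m .
\]
On the other hand, $0\le Z\le1$ and $\E[1-Z]\le2\mu\eps^2/b^2$ by \eqref{eq:h} and \eqref{eq:phi}. For small $\eps$, this contradicts Lemma \ref{lem:corr} with $Z_i=Z$.
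\end{proof}

Error $\eps$ in the sense of Problem \ref{prob} implies trace distance at most $\eps$. So Proposition \ref{prop:trace} and Theorem \ref{thm:upper} prove both $\Theta$-statements of Theorem \ref{thm:main}.

\subsection{The leading constant}

Passing to the density matrix doubled the degree. To avoid this, we work with the final pure state $\Psi(\theta)$. Its workspace part may depend on $\theta$, but the next lemma shows that it depends only weakly on a typical coordinate. Let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by a fresh independent copy $\theta_i'$.

\begin{lem}\label{lem:infl}
If the algorithm makes at most $N$ queries, then
\[
\frac1m\sum_{i=1}^m\E\big[1-\re\langle\Psi(\theta^{(i)}),\Psi(\theta)\rangle\big]\le\sqrt{\frac{8\mu}m}+\frac\mu N .
\]
\end{lem}

\begin{proof}
Fix $i\in I_c$. Let $\Delta_i=\theta_i-\theta_i'$, and let $P_i=\ket i\bra i$ act on the query register. Only one rotation in $U_\theta$ moves $\ket i$. Thus
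\[
U_{\theta^{(i)}}^\dagger U_\theta=F^\dagger G_{i,c}(\Delta_i)F
\]
for a unitary $F$ that commutes with $P_i$. Moreover,
\[
G_{i,c}(\Delta)-I=\sin\Delta\,\big(\ket i\bra{\bar c}-\ket{\bar c}\bra i\big)+(\cos\Delta-1)\big(\ket i\bra i+\ket{\bar c}\bra{\bar c}\big).
\]
So for all vectors $x,y$ of the algorithm's full space,
\begin{equation}\label{eq:step}
\big|\langle U_{\theta^{(i)}}x,U_\theta y\rangle-\langle x,y\rangle\big|\le|\Delta_i|\big(\|P_ix\|\|y\|+\|x\|\|P_iy\|\big)+\tfrac12\Delta_i^2\|x\|\|y\| .
\end{equation}
The same argument applies to an inverse query. For a controlled query, \eqref{eq:step} follows by summing over the values of the control and applying the Cauchy--Schwarz inequality.

Let $\psi(\theta)$ be the state just before a given query. Each $\theta^{(i)}$ has the same distribution as $\theta$, so
\[
\sum_i\E\|P_i\psi(\theta^{(i)})\|^2=\sum_i\E\|P_i\psi(\theta)\|^2\le1 .
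\]
Also $\sum_i\E\Delta_i^2\le2m\mu/N^2$. By \eqref{eq:step} and the Cauchy--Schwarz inequality, the query changes $\sum_i\E\langle\psi(\theta^{(i)}),\psi(\theta)\rangle$ by at most $2\sqrt{2m\mu}/N+m\mu/N^2$. This sum starts at $m$, and the other gates preserve it. Adding over at most $N$ queries proves the lemma.
\end{proof}

\begin{thm}\label{thm:lower}
Fix $0<b<\beta$. Let $\eps$ be sufficiently small and $m$ sufficiently large, both in terms of $b$ only. Any algorithm that solves Problem \ref{prob} on all the inputs $A_\theta$ makes more than $bK\Lambda$ queries.
\end{thm}

\begin{proof}
Suppose it makes at most $N$ queries. Write $\Psi(\theta)=\sum_j\ket j\otimes\Psi_j(\theta)$, where the first factor is the output register. Let $\Gamma(\theta)=(\bra{\phi(\theta)}\otimes I)\Psi(\theta)$. Then $\|\Gamma(\theta)\|\le1$, and correctness means that
\begin{equation}\label{eq:close}
\|\Psi(\theta)-\phi(\theta)\otimes\Gamma(\theta)\|\le\eps .
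\end{equation}
Put $Z_i=\langle\Gamma(\theta^{(i)}),\Gamma(\theta)\rangle$.

The vector $\theta^{(i)}$ is independent of $(X_i,\chi_i)$. Once it is fixed, $\langle\Gamma(\theta^{(i)}),\Psi_i(\theta)\rangle$ is a trigonometric polynomial of degree at most $N$ in $\theta_i$. By \eqref{eq:kill}, its product with $\chi_i$ has expectation zero. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:small}
\Big|\sum_{i=1}^m\E[\chi_i\phi_iZ_i]\Big|\le\E\sum_{i=1}^m\|\phi_i(\theta)\Gamma(\theta)-\Psi_i(\theta)\|\le\eps\sqrt m .
\end{equation}

It remains to check that the $Z_i$ are close to $1$ on average. Let $c_i=\langle\phi(\theta^{(i)}),\phi(\theta)\rangle\in[0,1]$. By \eqref{eq:close},
\[
|\langle\Psi(\theta^{(i)}),\Psi(\theta)\rangle-c_iZ_i|\le2\eps .
\]
For $z\in[-1,1]$ and $c\in[0,1]$ we have $1-z\le2(1-cz)$. So Lemma \ref{lem:infl} and $N\ge b/\eps$ give
\[
\frac1m\sum_i\E[1-\re Z_i]\le2\left(\sqrt{\frac{8\mu}m}+\frac{\mu\eps}b+2\eps\right).
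\]
For small $\eps$ and large $m$ this is at most $\zeta$. Then \eqref{eq:small} contradicts Lemma \ref{lem:corr}.
\end{proof}

Since $m\ge n/2$, letting $b\to\beta$ in Theorems \ref{thm:upper} and \ref{thm:lower} proves \eqref{eq:main}.

\subsection{Lower bounds for q-samples}

\begin{prop}\label{prop:qlower}
Let $n\ge2$, and let $\eps$ be at most a small absolute constant. Preparing the q-sample with error $\eps$ requires
\begin{enumerate}
\item $\Omega(\sqrt n/\eps)$ queries to a purified sampler, and $(\beta-o(1))\sqrt n/\eps$ queries as $\eps\to0$ and $n\to\infty$, even if every $\ket{g_i}$ is $\pm\ket0$;
\item $\Omega(\min\{\sqrt M,\sqrt n/\eps\})$ queries to a function $f:[M]\to[n]$.
\end{enumerate}
\end{prop}

\begin{proof}
(1). Take $d=r=K=1$. Then $A_\theta$ is a real unit vector, and its block-encoding is a purified sampler for $p_j=\phi_j(\theta)^2$ with $\ket{g_j}=\pm\ket0$. The q-sample is $\phi(\theta)$. Now apply Proposition \ref{prop:trace} and Theorem \ref{thm:lower}.

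(2). Suppose an algorithm makes $q$ queries to $f$. We run it on the samplers from part (1), with $n'\le n$ outcomes, by purifying $f$ as in Zhandry's recording method \cite{Zhandry}.

Imagine $M$ registers, each prepared by the sampler. Answer a query at $x$ by adding the outcome stored in register $x$ to the answer register. Tracing out the $M$ registers gives the output of the algorithm averaged over a function $f$ whose values are independent samples from $p$.

Now conjugate this process by the sampler on each of the $M$ registers. The output is unchanged, and the registers start in $\ket0$. A query at $x$ becomes three operations on register $x$: apply the sampler, add the outcome, and undo the sampler. Register $x$ can be swapped to a fixed position controlled on $x$, so the simulation makes $2q$ queries.

Let $\hat p$ be the distribution of $f(x)$ for uniform $x$. If $p_j>0$, then
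\[
\E\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2\le\frac{\E(\hat p_j-p_j)^2}{p_j}\le\frac1M ,
\]
and if $p_j=0$, then $\hat p_j=0$. By convexity, the simulated output is within trace distance $\eps+\sqrt{n'/M}$ of $\phi(\theta)$, for every $\theta$.

Let $\eps_1$ be an admissible error in Proposition \ref{prop:trace} for $b=1/4$. Assume $\eps\le\eps_1/2$, and take $n'=\min\{n,\lfloor\eps_1^2M/4\rfloor\}$. If $n'\ge2$, that proposition gives
\[
q=\Omega\left(\frac{\sqrt{n'}}{\eps+\sqrt{n'/M}}\right)=\Omega\big(\min\{\sqrt M,\sqrt n/\eps\}\big).
\]
If $n'<2$, then $M=O(1)$. In that case it is enough to note that at least one query is needed, because distinct constant functions have orthogonal q-samples.
\end{proof}

\section{Conclusions}

Sampling by leverage scores and preparing the leverage score state have different complexities. The second task is governed by the rows with the smallest scores, and its optimal cost is set by the best polynomial approximation of $|x|$.

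Two variants remain open at the level of the constant. For error in trace distance, our results place the leading constant between $\beta/2$ and $\beta$. If the workspace must be reset, they place it between $\beta$ and $3\beta$. Our lower bounds also require a small error, so they do not determine the best fidelity attainable with far fewer than $K\sqrt{n/r}$ queries.

\end{document}
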